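# Non-Expansive Mean-Aggregation GNNs with Parametrized Edge Types: When the Depth-Uniform Hölder Exponent Is 3/4

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) on a heterogeneous graph can be averaged over a distribution of edge-type weights. Lee, Ji, Xia and Tay bound the dependence of the averaged features on this distribution, with a Hölder exponent that tends to 1 with the depth and a constant that depends on the depth. We determine which exponents are possible when the constant must be independent of the depth, the width and the graph. We consider undirected graphs, mean aggregation, arbitrary 1-Lipschitz updates and edge-type weights bounded away from zero, and we measure errors in the degree-weighted Euclidean norm.

The answer depends on the schema of node and edge types. Suppose the schema has a closed walk of even length that uses some edge type unequally often at even and odd steps. Then the worst-case relative change of a depth-$K$ network, at Wasserstein distance $\epsilon$, has order exactly $\min\{\epsilon\sqrt K,\epsilon^{3/4}\}$. For every other schema, all exponents below 1 hold uniformly. The lower bound is a one-channel network on a hypercube with non-monotone piecewise linear updates.

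## 1. Introduction

The graph given to a GNN is seldom known exactly. In a heterogeneous graph, the data do not even say how one type of edge should be weighted against another. Lee et al. (2024) treat these weights as a latent parameter $\lambda$, estimate a distribution $\mu$ for it, and predict with the $\mu$-average of the network's features.

Their Theorem 1 supports this approach by showing that the average depends continuously on $\mu$. For a Lipschitz parametrization and $K$ layers, its precise version gives the Hölder exponent $K/(K+2)$ in the Wasserstein metric. The proof uses only that the activation is 1-Lipschitz and that the features stay bounded.

At fixed depth, the exponent is easily raised to 1 by adding up the errors of the layers. For non-expansive layers this gives a bound of order $K\epsilon$. The same dependence on depth appears in the stability bounds of Gama et al. (2020) and Kenlay et al. (2021) (cf. Appendix A on related work). Such a bound is empty once $K\ge1/\epsilon$. We therefore ask how far the continuity theorem can be improved when the depth is not allowed to enter the constant.

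Our main contributions, all for mean aggregation on undirected graphs with 1-Lipschitz updates, are:

- We prove that a relative change $\epsilon$ of the edge weights changes the output by $O(\min\{\epsilon\sqrt K,\epsilon^{3/4}\})$ times the norm of the input. The constant is absolute.
- We construct networks that attain this bound when only edge-type weights change. Hence the depth-uniform exponent $3/4$ cannot be improved.
- We characterize the schemas on which this happens. On all others, including those of the three heterogeneous datasets of Lee et al., every exponent below 1 holds uniformly.
- We determine, up to a logarithmic term, how much self-loops help on graphs of bounded degree.

The construction is in Section 4, and the upper bounds are proved in Appendix B.

## 2. Preliminaries

### 2.1. Graph Neural Networks

Let $w$ be a symmetric nonnegative weight matrix on a finite node set, with positive degrees $d(v)=\sum_uw(u,v)$. Mean aggregation is the Markov matrix $P(v,u)=w(u,v)/d(v)$. A signal assigns a Euclidean vector to each node, and

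$$\langle f,g\rangle=\sum_vd(v)\,f(v)\cdot g(v),\qquad \|f\|^2=\langle f,f\rangle .$$

A *non-expansive GNN* of depth $K$ computes

$$x_{k+1}(v)=\Phi_k\big(Px_k(v)\big),\qquad 0\le k<K, \tag{1}$$

where each update $\Phi_k$ is a 1-Lipschitz map between Euclidean spaces. Examples are $z\mapsto\sigma(Wz+b)$ with $\|W\|\le1$ and a 1-Lipschitz activation $\sigma$, and compositions of such maps.

### 2.2. Heterogeneous Graphs with Parametrized Edge Types

A *schema* is a finite multigraph, possibly with loops. Its vertices are the node types and its edges are the edge types $1,\dots,r$, where $r\ge2$. A graph $G$ of this schema is a finite simple undirected graph without isolated nodes, whose nodes and edges are typed consistently with the schema.

Let $A_i$ be the adjacency matrix of the edges of type $i$. Fix $0<\lambda_*<1/r$, and fix $\iota\in\{0,1\}$ to indicate whether self-loops are added. Put

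$$\Lambda=\Big\{\lambda\in\mathbb R^r:\ \lambda_i\ge\lambda_*,\ \sum_i\lambda_i=1\Big\},\qquad A_\lambda=\iota I+\sum_i\lambda_iA_i .$$

Let $\Psi(\lambda,x)$ be the output of (1) with $w=A_\lambda$ and $x_0=x$. Following Lee et al., the *feature map* sends a distribution $\mu$ on $\Lambda$ to $\mathfrak f(\mu)=\mathbb E_{\lambda\sim\mu}\Psi(\lambda,x)$.

We compare distributions in the 2-Wasserstein metric $W$, and signals in the norm $\|x\|_G^2=\sum_v\deg(v)|x(v)|^2$. The weighted degrees of $A_\lambda$ lie between $\lambda_*\deg(v)$ and $2\deg(v)$, so this norm is uniformly equivalent to that of Section 2.1.

## 3. The Problem Formulation and Main Results

### 3.1. The Worst-Case Modulus of Continuity

For a fixed schema, define

$$\omega(K,\epsilon)=\sup\frac{\|\mathfrak f(\mu_1)-\mathfrak f(\mu_2)\|_G}{\|x\|_G}.$$

The supremum is over graphs of the schema, nonzero inputs, non-expansive GNNs of depth $K$, and pairs with $W(\mu_1,\mu_2)\le\epsilon$. We abbreviate

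$$\omega_{\log}(K,\epsilon)=\epsilon\sqrt{\log(2\min\{K,1/\epsilon\})}.$$

In Sections 3 and 4, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the schema and $\lambda_*$.

**Definition 1.** A schema is *resonant* if it has a closed walk of even length in which some edge type occurs a different number of times at even steps and at odd steps.

**Example 1.** A schema containing an even cycle is resonant. Two edge types between the same node types, such as "clicks" and "buys", already suffice. A tree is not resonant: a closed walk crosses each edge equally often in both directions, and the two directions occur at steps of opposite parity. The IMDB, ACM and DBLP schemas used by Lee et al. are trees.

### 3.2. The Role of the Schema

**Theorem 1.** *In the setting of Section 2, with or without self-loops, let $K\ge1$ and $0<\epsilon\le1$.*

*(a) If the schema is resonant, then $\omega(K,\epsilon)\asymp\min\{\epsilon\sqrt K,\ \epsilon^{3/4}\}$.*

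*(b) Otherwise, $\omega(K,\epsilon)\lesssim\omega_{\log}(K,\epsilon)$.*

***Discussion***: Consider the inequality

$$\|\mathfrak f(\mu_1)-\mathfrak f(\mu_2)\|_G\le C\,W(\mu_1,\mu_2)^\beta\,\|x\|_G ,$$

with $C$ independent of the graph and the network. For a resonant schema it holds exactly when $\beta\le3/4$. For any other schema it holds for all $\beta<1$.

On a nearly bipartite graph, reweighting can produce an error whose sign alternates from layer to layer. A nonlinear update can undo the alternation, so that the errors add up. To do so it must shrink the signal slightly, and this cost ends the accumulation after about $\epsilon^{-1/2}$ layers.

Self-loops make a graph less bipartite. Let $\omega_\Delta$ be the supremum above restricted to graphs of maximum degree at most $\Delta$.

**Theorem 2.** *Let the schema be resonant and $\iota=1$. There is $\Delta_0$, depending only on the schema, such that for $\Delta\ge\Delta_0$, $K\ge1$ and $0<\epsilon\le1$,*

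$$\min\{\epsilon\sqrt K,\epsilon\sqrt\Delta,\epsilon^{3/4}\}\ \lesssim\ \omega_\Delta(K,\epsilon)\ \lesssim\ \min\{\epsilon\sqrt K,\epsilon\sqrt\Delta,\epsilon^{3/4}\}+\omega_{\log}(K,\epsilon).$$

The two sides have the same order whenever $\Delta\ge\log(2\min\{K,1/\epsilon\})$.

All the upper bounds follow from a statement about arbitrary edge weights.

**Theorem 3.** *There are absolute constants $C,\epsilon_0>0$ with the following property. Let $w'=(1+\epsilon m)w$ entrywise, where $m$ is symmetric, $0\le m\le1$ and $0<\epsilon\le\epsilon_0$. Run one non-expansive GNN on $w$ and on $w'$, from the same input of norm 1, and call the outputs $x_K$ and $y_K$.*

*(i) $\|x_K-y_K\|\le C\min\{\epsilon\sqrt K,\epsilon^{3/4}\}$.*

*(ii) If the spectrum of $P$ lies in $[\gamma-1,1]$, with $0<\gamma\le1$, then $\|x_K-y_K\|\le C(\epsilon/\sqrt\gamma+\omega_{\log}(K,\epsilon))$.*

*(iii) Suppose $m(u,v)=\phi(u)+\phi(v)$ on all edges with $u\ne v$, where $|\phi|\le1$, and that either all nodes or no nodes have self-loops. Then $\|x_K-y_K\|\le C\,\omega_{\log}(K,\epsilon)$.*

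**Remark 1.** For an $\alpha$-Hölder parametrization, Lee et al. state the exponent $K\alpha/(K\alpha+2)$. This cannot hold in general when $K(1-\alpha)>2$, since it then exceeds $\alpha$. Indeed, take one node with shift $(1+\lambda^\alpha)/2$, $\lambda\in[0,1]$. Unit weights and unit input give the output $2^{-K}(1+\lambda^\alpha)^K$, whose exponent at $0$ is exactly $\alpha$. Our proofs do not use their theorem.

## 4. The Construction and Its Analysis

This section proves the lower bounds in Theorems 1 and 2, using point masses on $\Lambda$. By monotonicity in $\epsilon$, we may assume that $\epsilon$ is below a small constant.

### 4.1. The Graph and the Input

Repeat the walk of Definition 1 periodically. Let $t_0,t_1,\dots$ be its node types, and let $i_j$ be the edge type between $t_j$ and $t_{j+1}$. Relabel so that type 1 occurs unequally at even and odd steps, and put $\delta_i=\mathbf 1_{i=1}-1/r$. The periodic sequence $(-1)^j\delta_{i_j}$ then has nonzero mean.

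Let $G$ be the hypercube $\{0,1\}^N$, where $N\ge N_0$ and $N_0$ is a large constant depending on the schema. A node of Hamming weight $j$ gets type $t_j$. An edge between weights $j$ and $j+1$ gets type $i_j$. Take

$$\lambda_i=1/r,\qquad \lambda'_i=(1+\epsilon\delta_i)/r .$$

Then $\lambda'\in\Lambda$ and $|\lambda-\lambda'|\le\epsilon$. Scaling does not affect mean aggregation, so we use $w=rA_\lambda$ and $w'=rA_{\lambda'}$. Primes refer to $w'$.

The input is the integer-valued signal

$$f(v)=(-1)^{|v|}(N-2|v|).$$

It has mean $0$ and mean square $N$. On an edge $uv$ between weights $j$ and $j+1$, we have $f(u)+f(v)=2(-1)^j$. Moreover,

$$Pf=-\rho f,\qquad \rho=\frac{N-2-\iota r}{N+\iota r}=1-O(1/N).$$

Let $\pi'$ denote the average with weights proportional to $d'$. We claim that

$$\|(P'-P)f\|_\infty\lesssim\epsilon,\qquad |\pi'(f)|\gtrsim\epsilon. \tag{2}$$

For the first bound, write

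$$(P'-P)f(v)=\frac1{d'(v)}\sum_{u\ne v}(w'-w)(u,v)\,\big(f(u)+\rho f(v)\big).$$

On an edge, $|f(u)+\rho f(v)|\le2+(1-\rho)N=O(1)$.

For the second, there are $N\binom{N-1}{j}$ edges between weights $j$ and $j+1$. Hence

$$\sum_vd'(v)f(v)=\epsilon N2^N\,\mathbb E\big[(-1)^J\delta_{i_J}\big],\qquad J\sim\mathrm{Bin}(N-1,1/2).$$

As $N\to\infty$, $J$ becomes uniform modulo the period. The expectation is therefore bounded away from zero for $N\ge N_0$. Since $\sum_vd'(v)\asymp N2^N$, this proves (2).

### 4.2. The Network

For an integer $n\ge4$, let $Z_n$ be the continuous function with $Z_n(0)=0$ that has slope $+1$ within distance $1/n$ of the integers and slope $-1$ elsewhere. It is 1-Lipschitz, and

$$Z_n(j+t)=-(1-4/n)\,j+t\qquad(j\in\mathbb Z,\ |t|\le1/n). \tag{3}$$

Thus $Z_N$ reverses an integer-valued signal and $Z_4$ erases it. Both leave a small error unchanged.

Put $n=\min\{K,N\}$ and $c_k=(\rho(1-4/N))^k$. Then $c_k\asymp1$ for $k\le N$. Define

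$$\Phi_k(z)=\begin{cases}\rho c_k\,Z_N\big(z/(\rho c_k)\big),&k<n-1,\\ \rho c_k\,Z_4\big(z/(\rho c_k)\big),&k=n-1,\\ z,&k\ge n.\end{cases}$$

Let $x_k$ and $y_k$ be the runs on $w$ and $w'$ from the input $f$, and put $e_k=y_k-x_k$. By (3), $x_k=c_kf$ for $k<n$, and $x_k=0$ for $k\ge n$.

Suppose $N^2\epsilon\le c$ for a small constant $c$. We show by induction that

$$e_{k+1}=P'e_k+c_k(P'-P)f\qquad(k<n). \tag{4}$$

The right side equals $P'y_k-Px_k$. By (2) and the earlier steps, its supremum norm is $O((k+1)\epsilon)$, which is at most $\rho c_k/N$. Since $Px_k/(\rho c_k)=-f$ is integer-valued, (3) gives (4).

Apply $\pi'$ to (4). As $\pi'$ is stationary for $P'$,

$$\pi'(e_{k+1})=\pi'(e_k)+c_k(1+\rho)\,\pi'(f).$$

Hence $|\pi'(y_n)|=|\pi'(e_n)|\gtrsim n\epsilon$. The remaining layers preserve $\pi'(y_k)$, and $x_K=0$. Therefore

$$\frac{\|x_K-y_K\|_G}{\|f\|_G}\gtrsim\frac{n\epsilon}{\sqrt N}.$$

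Finally, choose

$$N=\max\big\{N_0,\ \lfloor\min\{K,\Delta,\sqrt{c/\epsilon}\}\rfloor\big\},$$

with $\Delta=\infty$ for Theorem 1 and $\Delta_0=N_0$ for Theorem 2. Then $N\le\Delta$, $N^2\epsilon\le c$ and $n\ge N/N_0$. Both lower bounds follow. ∎

**Remark 2.** The construction needs updates that are richer than a single ReLU layer, and we do not claim the lower bound for that smaller class. It does hold when the updates are multilayer ReLU networks with biases and weight matrices of spectral norm at most 1. Such networks approximate every 1-Lipschitz function uniformly on compact intervals (Goujon, 2026; see also Murari et al., 2026), and both runs depend continuously on the updates.

### 4.3. A Small Graph with the Same Behavior

Without self-loops, the rate already occurs on a cycle with $\sqrt K$ nodes.

**Example 2.** Take the cycle $\mathbb Z_n$, with $n\ge8$ even, $\iota=0$ and $K=n^2$. The edges $\{2j,2j+1\}$ have type 1 and the others have type 2. Here mean aggregation is $A_\lambda$ itself. With $\theta=2\pi/n$, use in every layer the map of the complex plane

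$$\Phi(se^{i\vartheta})=(1-4/K)\,s\,\exp\Big(-\frac{i\theta\,Z_K(\vartheta/\theta)}{1-4/K}\Big).$$

It stretches radial lengths by $1-4/K$ and tangential lengths by $1$, so it is 1-Lipschitz.

Consider signals equal to $\zeta e^{iv\theta}$ at even $v$ and $\bar\zeta e^{iv\theta}$ at odd $v$, starting from $\zeta=1$. Aggregation with $\lambda=(\frac12+\epsilon,\frac12-\epsilon)$ replaces $\zeta$ by $\bar\zeta(\cos\theta+2i\epsilon\sin\theta)$. As long as the argument of this number is at most $\theta/K$ in absolute value, (3) gives

$$\arg\zeta_{k+1}=\frac{\arg\zeta_k-\arctan(2\epsilon\tan\theta)}{1-4/K}.$$

The condition holds in all $K$ layers if $K^2\epsilon$ is below a small constant. Then $|\zeta_K|\asymp1$ and $|\arg\zeta_K|\asymp\epsilon\sqrt K$, whereas $\zeta_K$ is real for $\epsilon=0$.

## 5. Conclusion

For non-expansive GNNs with mean aggregation and edge-type weights bounded away from zero, continuity in the distribution of the weights survives arbitrary depth. The best uniform Hölder exponent is $3/4$ on resonant schemas, while every exponent below 1 holds on the other schemas. We do not prove that the logarithmic term in Theorems 1(b) and 2 is necessary. Directed graphs and the boundary of the simplex are outside our results.

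## References

- Beurling, A. and Deny, J. Espaces de Dirichlet I. *Acta Mathematica*, 1958.
- Cai, C. and Wang, Y. A note on over-smoothing for graph neural networks. arXiv:2006.13318, 2020.
- Gama, F., Bruna, J., and Ribeiro, A. Stability properties of graph neural networks. *IEEE Transactions on Signal Processing*, 2020.
- Gany, A., Landrier, P., Cautis, B., Lakshmanan, L. V. S., and Maniu, S. On the informativeness of structural stability bounds for GNNs: GINs versus GATs. arXiv:2611.25603, 2026.
- Gao, Z., Isufi, E., and Ribeiro, A. Stability of graph convolutional neural networks to stochastic perturbations. arXiv:2106.10526, 2021.
- Goujon, A. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.
- Kenlay, H., Thanou, D., and Dong, X. On the stability of graph convolutional neural networks under edge rewiring. *ICASSP*, 2021.
- Keriven, N., Bietti, A., and Vaiter, S. Convergence and stability of graph convolutional networks on large random graphs. *NeurIPS*, 2020.
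- Kipnis, C. and Varadhan, S. R. S. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics*, 1986.
- Koke, C., Shen, Y., Saroha, A., Eisenberger, M., Rieck, B., Bronstein, M., and Cremers, D. Graph neural networks are not continuous across graph resolutions. arXiv:2605.31315, 2026.
- Kružkov, S. N. First order quasilinear equations in several independent variables. *Mathematics of the USSR-Sbornik*, 1970.
- Lee, S. H., Ji, F., Xia, K., and Tay, W. P. Graph neural networks with a distribution of parametrized graphs. *ICML*, 2024. arXiv:2310.16401.
- Murari, D., Furuya, T., and Schönlieb, C.-B. Universal approximation by 1-Lipschitz networks: The vector-valued case. arXiv:2612.03560, 2026.
- Stein, E. M. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, 1970.

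## A. Related Work

Besides Lee et al. (2024), the closest work is that of Gama et al. (2020), who study relative perturbations of the shift operator. Their filters are more general than mean aggregation, and their network bound carries a factor equal to the depth. Kenlay et al. (2021) and Gao et al. (2021) treat edge rewiring and random edge loss. Keriven et al. (2020) treat deformations of random graph models, Gany et al. (2026) compare structural stability bounds for GINs and GATs, and Koke et al. (2026) study changes of graph resolution. We know of no earlier appearance of the exponent $3/4$ or of the condition on the schema.

Several of our tools are classical. Contractions decrease Dirichlet energy (Beurling and Deny, 1958), a fact applied to over-smoothing by Cai and Wang (2020). Comparing two solutions at different points follows Kružkov's (1970) doubling of variables. The operator $\Gamma_t$ below acts as a corrector, as in homogenization (Kipnis and Varadhan, 1986). Lemma 2 uses the martingale representation of a symmetric Markov semigroup, due to Rota and developed by Stein (1970). The weight $h_t$ adapts the Bellman function proof of the Carleson embedding theorem, and (15) is the usual ground state identity. The versions we need are proved below.

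## B. Theoretical Discussions

We prove Theorem 3 in Sections B.1–B.4, where all implied constants are absolute. The first step gives the required bounds up to a term $\epsilon\sqrt{\log 2K}$. The second step controls all layers beyond a depth polynomial in $1/\epsilon$.

### B.1. Energy Estimates

Primes refer to $w'$. By rescaling the weights and the features, assume $\sum_{u,v}w(u,v)=1$ and $\|x_0\|=1$. Subtracting from both runs the run with input zero, which is constant over the nodes, we may also assume $\Phi_k(0)=0$. Write $\tilde x_k=Px_k$ and $\tilde y_k=P'y_k$ for the signals just before an update.

Put $L=I-P^2$ and $[f]^2=\langle f,Lf\rangle$. Then

$$[f]^2=\sum_{u,v}w(u,v)|f(u)-Pf(v)|^2=\frac12\sum_{u,v,u'}w(u,v)P(v,u')|f(u)-f(u')|^2. \tag{5}$$

The first sum can only increase if $Pf$ is replaced by another signal. Hence $[f]^2\le[f]'^2\le(1+\epsilon)[f]^2$. The second sum shows that updates do not increase $[f]$. Also $[f]^2-[Pf]^2=\|Lf\|^2$.

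Define $a_k,b_k\ge0$ by

$$a_k^2=[x_k]^2+[y_k]'^2,\qquad b_k^2=a_k^2-a_{k+1}^2 .$$

Each of $\|Lx_k\|^2$, $\|L'y_k\|'^2$ and $[\tilde x_k]^2-[x_{k+1}]^2$ is at most $b_k^2$. Since $\|x_{k+1}\|^2\le\|x_k\|^2-[x_k]^2$, and likewise for $y_k$, summation by parts gives

$$\sum_k(k+1)b_k^2\le\sum_ka_k^2\le3. \tag{6}$$

By monotonicity of $a_k$ and the Cauchy–Schwarz inequality,

$$a_k^2\le\frac3{k+1},\qquad\sum_{n=1,2,4,\dots}na_n^2\lesssim1,\qquad\sum_{k<K}b_k\lesssim\sqrt{\log2K}. \tag{7}$$

### B.2. Networks of Moderate Depth

**Proposition 1.** *In the setting of Theorem 3, $\|x_K-y_K\|\lesssim\epsilon\sqrt K$. Moreover, $\|x_K-y_K\|\lesssim\epsilon(H+\sqrt{\log2K})$. Here one may take $H=\epsilon^{-1/4}$ in general, $H=\gamma^{-1/2}$ under the hypothesis of (ii), and $H=1$ under that of (iii).*

*Proof.* Put $e_k=y_k-x_k$ and $\tilde e_k=\tilde y_k-\tilde x_k$. Define

$$B(f,x)=\sum_{u,v}w(u,v)m(u,v)\,f(v)\cdot\big(x(u)-Px(v)\big).$$

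Then $\langle f,(P'-P)x\rangle'=\epsilon B(f,x)$ and $|B(f,x)|\le\|f\|[x]$. In particular, $\|(P'-P)x\|'\le\epsilon[x]$. Set

$$\beta_k=B(\tilde e_k,x_k),\qquad D_k=[e_k]'^2+\|\tilde e_k\|'^2-\|e_{k+1}\|'^2,\qquad M^2=\max_{k\le K}\|e_k\|'^2+\sum_{k<K}D_k .$$

Note that $D_k\ge[e_k]'^2$ and $\|\tilde e_k\|\le M$.

Since $\tilde e_k=P'e_k+(P'-P)x_k$, we have $\|\tilde e_k\|'^2\le\|P'e_k\|'^2+2\epsilon\beta_k$. Thus $\|e_{k+1}\|'^2+D_k\le\|e_k\|'^2+2\epsilon\beta_k$, and

$$M^2\le4\epsilon\max_{n\le K}\sum_{k<n}\beta_k. \tag{8}$$

The same decomposition of $\tilde e_k$, together with (5), gives

$$[\tilde e_k]^2\le\sum_{u,v}w(u,v)|\tilde e_k(v)-e_k(u)|^2\le2D_k+2\epsilon^2a_k^2. \tag{9}$$

Consequently $\sum_k[\tilde e_k]a_k\lesssim M+\epsilon$. Since $|\beta_k|\le Ma_k$, (6) and (8) already give $M\lesssim\epsilon\sqrt K$.

***The general case***: Let $\hat B(f,x)$ be defined like $B(f,x)$, with $f(u)$ in place of $f(v)$. By symmetry of $w$ and $m$,

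$$B(f,x)+\hat B(f,Px)=\sum_{u,v}w(u,v)m(u,v)\,f(v)\cdot Lx(u).$$

This identity and (9) give two expressions for $\beta_k$:

$$\beta_k=-\hat B(\tilde e_k,\tilde x_k)+O(Mb_k),\qquad \beta_k=\hat B(e_k,x_k)+O\big(a_k\sqrt{D_k}+\epsilon a_k^2\big). \tag{10}$$

For $e=y-x$, polarization gives

$$2\hat B(e,x)=\sum_{u,v,u'}w(u,v)m(u,v)P(v,u')\Big(|y(u)-x(u')|^2-|e(u)|^2-|x(u)-x(u')|^2\Big).$$

An update increases none of the three squared distances. Since $0\le m\le1$,

$$\hat B(e_{k+1},x_{k+1})-\hat B(\tilde e_k,\tilde x_k)\le D_k/2+b_k^2 .$$

Add the two expressions in (10) and sum over $j\le k<n$, where $j\ge1$. The boundary terms are $O(M)$, and $\sum_{k\ge j}b_k^2\le3/j$. Hence

$$\sum_{j\le k<n}\beta_k\lesssim M\sqrt{\log2K}+\epsilon+M^2+1/j .$$

Also $\sum_{k<j}|\beta_k|\lesssim M\sqrt j$. For small $\epsilon$, (8) now yields

$$M^2\lesssim\epsilon^2(j+\log2K)+\epsilon/j .$$

The choice $j=\lceil\epsilon^{-1/2}\rceil$ gives $H=\epsilon^{-1/4}$.

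***The case (ii)***: Write $f=f_++f_-$ for the components in the nonnegative and negative eigenspaces of $P$. Put

$$\mathcal F_\pm(f)=\langle f,(I\mp P)f\rangle=\frac12\sum_{u,v}w(u,v)|f(u)\mp f(v)|^2 .$$

The spectral theorem gives $\mathcal F_\pm(f_\pm)\le[f]^2$ and $\|(I-P)f_+\|\le\|Lf\|$. Under (ii) it also gives $\gamma\|f_-\|^2\le[f_-]^2$.

Split $x(u)-Px(v)=(x(u)-x(v))+(I-P)x(v)$ and symmetrize the first part in $u,v$. This shows that $|B(f_+,x_+)|\le[f][x]+\|f\|\|Lx\|$. Bounding $B(f_-,x_+)$ and $B(f,x_-)$ directly, we get

$$|B(f,x)|\le2\gamma^{-1/2}[f][x]+\|f\|\big(\|Lx\|+[x_-]\big). \tag{11}$$

Let $F_k=\mathcal F_+(x_k)\le2$. Updates do not increase $\mathcal F_+$, so

$$F_k-F_{k+1}\ge\langle x_k,(I-P)Lx_k\rangle\ge[(x_k)_-]^2\ge\frac\gamma2(F_k-a_k^2).$$

Iterating from $n$ to $2n$ gives $F_{2n}\le2e^{-\gamma n/2}+a_n^2$. Therefore

$$\sum_{2n\le k<4n}[(x_k)_-]\le\sqrt{2nF_{2n}}\lesssim\sqrt n\,e^{-\gamma n/4}+\sqrt n\,a_n .$$

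Summing over powers of two and using (7), we obtain $\sum_{k<K}[(x_k)_-]\lesssim\gamma^{-1/2}+\sqrt{\log2K}$. By (9) and (11),

$$\sum_k|\beta_k|\lesssim(M+\epsilon)\big(\gamma^{-1/2}+\sqrt{\log2K}\big),$$

and (8) proves the claim.

***The case (iii)***: By (7)–(9), it suffices to prove

$$|B(f,x)|\lesssim[f][x]+\|f\|\|Lx\|. \tag{12}$$

Write $m(u,v)$ as $\phi(u)+\phi(v)$ plus a term supported on the self-loops. The part $\phi(v)$ contributes zero to $B$. The part $\phi(u)$ contributes

$$\sum_{u,v}w(u,v)\phi(u)\big(f(v)-Pf(u)\big)\cdot\big(x(u)-Px(v)\big)+\langle\phi Pf,Lx\rangle ,$$

which obeys (12).

It remains to treat self-loops, so assume $p(v)=P(v,v)>0$ for all $v$. They contribute $3\langle\theta f,(I-P)x\rangle$ for some $\theta$ with $|\theta|\le p$. The diagonal terms in $\mathcal F_-$ and in (5) give

$$\langle p,|g|^2\rangle\le\mathcal F_-(g),\qquad\langle p,|(I-P)x|^2\rangle\le[x]^2 .$$

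Hence $|\langle\theta f_-,(I-P)x\rangle|\le[f][x]$. Also $|\langle\theta f_+,(I-P)x_+\rangle|\le\|f\|\|Lx\|$. The remaining term is $\langle\theta f_+,z\rangle$, where

$$z=(I-P)x_-,\qquad\mathcal F_-(z)\le2[x]^2,\qquad\|(I+P)z\|\le\|Lx\| .$$

The matrix $I+P$ is strictly diagonally dominant, so $(I+P)\psi=\theta$ has a solution. At a maximum of $|\psi|$ we have $(1+p)|\psi|\le p+(1-p)|\psi|$, so $|\psi|\le1/2$. Expanding the sums gives

$$\langle\theta f_+,z\rangle=\langle\psi f_+,(I+P)z\rangle+\langle(I-P)f_+,\psi z\rangle+\sum_{u,v}w(u,v)\psi(u)\big(f_+(v)-f_+(u)\big)\cdot\big(z(u)+z(v)\big).$$

The first and third terms obey (12) by Cauchy–Schwarz. So does the second, because

$$\mathcal F_+(\psi z)=-\frac12\sum_{u,v}w(u,v)\psi(u)\psi(v)|z(u)+z(v)|^2+\langle\psi|z|^2,\theta\rangle\le\mathcal F_-(z).$$

This proves (12). ∎

### B.3. A Corrector for the Deep Layers

Set

$$\eta=\epsilon^2\log(1/\epsilon),\qquad\kappa=\log(1/\eta),$$

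and let $k_0$ be a power of two in $[4\eta^{-2},8\eta^{-2}]$. Below, $t\ge k_0$ is real and $\tau=\eta t$. For small $\epsilon$, we have $1\le\tau\le t/4$.

***Passing to edges***: Let $\Omega=\{(u,v):w(u,v)>0\}$, with the measures $w$ and $w'$. Let $\Pi_0,\Pi_1$ be the orthogonal projections in $L^2(w)$ onto the functions of the first and of the second coordinate. Define $\Pi_0',\Pi_1'$ likewise in $L^2(w')$. Indices are read modulo 2.

Regard $x_k$ and $y_k$ as functions in the range of $\Pi_k$. Then $\tilde x_k=\Pi_{k+1}x_k$ and $\tilde y_k=\Pi'_{k+1}y_k$.

Put $\mathcal L=2I-\Pi_0-\Pi_1$. For symmetric coefficients $c\ge0$,

$$\mathcal E(f,g):=\langle f,\mathcal Lg\rangle=\frac12\sum_{\xi,\zeta\in\Omega}c(\xi,\zeta)\big(f(\xi)-f(\zeta)\big)\cdot\big(g(\xi)-g(\zeta)\big).$$

We write $[f]^2=\mathcal E(f,f)$, which agrees with (5) on functions of one coordinate. For all $f$,

$$[f]\le\sqrt2\|f\|,\qquad\|(I-\Pi_i)f\|\le[f],\qquad\|(\Pi_i'-\Pi_i)f\|\le\epsilon[f]. \tag{13}$$

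The last bound holds because $\langle g,(\Pi'_i-\Pi_i)f\rangle'=\epsilon\langle mg,(I-\Pi_i)f\rangle$ for $g$ in the range of $\Pi_i$.

For a scalar function $\chi$, termwise expansion gives

$$\big|\mathcal E(g,\chi f)+\mathcal E(\chi g,f)-\mathcal E(g\cdot f,\chi)\big|\le2\|\chi\|_\infty[g][f], \tag{14}$$

$$[\chi f]^2=\frac12\sum_{\xi,\zeta}c(\xi,\zeta)\chi(\xi)\chi(\zeta)|f(\xi)-f(\zeta)|^2+\langle\chi|f|^2,\mathcal L\chi\rangle. \tag{15}$$

Let $\ell_k=y_k-\tilde y_k$. Then $\|\ell_k\|'\le a_k$, $\Pi'_{k+1}\ell_k=0$ and $\|\Pi_k'\ell_k\|'=\|L'y_k\|'\le b_k$. Using $2f=\Pi_0f+\Pi_1f+\mathcal Lf$ for the second inequality, we obtain

$$|\langle f,\ell_k\rangle'|\lesssim[f]a_k,\qquad|\langle f,\ell_k\rangle'|\lesssim\|f\|b_k+\|\mathcal Lf\|a_k. \tag{16}$$

***Smoothing the perturbation***: The operators $T_s=e^{-s\mathcal L}$ are Markov and self-adjoint. By Jensen's inequality,

$$\|T_s(mf)-fT_sm\|^2\le\sum_{\xi,\zeta}w(\xi)T_s(\xi,\zeta)|f(\xi)-f(\zeta)|^2\le2s[f]^2. \tag{17}$$

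Define

$$R=\int_1^2T_{\theta\tau}\,d\theta,\qquad\hat R=\int_1^2\theta\,T_{\theta\tau}\,d\theta,\qquad\chi=Rm,\qquad\hat\chi=\hat Rm .$$

A dot denotes the derivative in $t$, so $\dot R=-\eta\mathcal L\hat R$.

**Lemma 1.** *We have $\|\chi\|_\infty+\tau\|\mathcal L\chi\|_\infty\lesssim1$. For every $f$, the function $F=R(mf)-\chi f$ satisfies $\|F\|\lesssim\sqrt\tau[f]$ and $[F]\lesssim[f]$. The same holds for $\hat R$ and $\hat\chi$.*

*Proof.* Integration by parts gives $\tau\mathcal LR=T_\tau-T_{2\tau}$ and $\tau\mathcal L\hat R=T_\tau-2T_{2\tau}+R$. This proves the first claim. With (17), it also gives

$$\|F\|\lesssim\sqrt\tau[f],\qquad\|\mathcal LR(mf)-f\mathcal L\chi\|\lesssim[f]/\sqrt\tau .$$

By (15), $[\chi F]\lesssim[F]+[f]$. Hence, by (14),

$$[F]^2=\langle F,\mathcal LR(mf)-f\mathcal L\chi\rangle+\mathcal E(F\cdot f,\chi)-\mathcal E(F,\chi f)\lesssim[f]^2+[F][f].$$

The proof for $\hat R$ is identical. ∎

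***A bounded weight***: For $s\le t$, let $V_{t,s}=T_{t-s}\big((T_sm)^2\big)$. It takes values in $[0,1]$, and it is nonincreasing in $s$ by Jensen's inequality. Put

$$h_t=1+\frac1\kappa\int_{\eta t}^tV_{t,s}\frac{ds}s,\qquad\nu_t=\frac{V_{t,\tau}-V_{t,t}}{\kappa t}.$$

Then $1\le h\le2$, $\nu\ge0$ and $\dot h=-\mathcal Lh-\nu$.

**Lemma 2.** *For a function $g$, let $Y^2=[g]^2+\kappa\langle\nu,|g|^2\rangle$. Then*

$$[\chi g]+[\hat\chi g]\lesssim Y/\sqrt\eta,\qquad|\langle\chi g,\ell_k\rangle'|\lesssim Y(a_k+\sqrt t\,b_k)+\|g\|a_k/\tau .$$

*Proof.* Let $S^2=\|T_\tau(mg)\|^2-\|T_t(mg)\|^2$. Let $(X_s)$ be the stationary reversible chain with semigroup $T_s$, and let $E_s$ denote conditioning on $(X_{s'})_{s'\ge s}$. Since $E_sf(X_0)=T_sf(X_s)$, the number $S$ is the $L^2$ norm of $(E_\tau-E_t)\big(m(X_0)g(X_0)\big)$.

By (17), replacing $g(X_0)$ with $g(X_t)$ changes this norm by at most $\sqrt{2t}\,[g]$. The resulting variable is

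$$g(X_t)\big(T_\tau m(X_\tau)-T_tm(X_t)\big),$$

and its second moment is $\langle V_{t,\tau}-V_{t,t},|g|^2\rangle$. Thus $S\lesssim\sqrt t\,Y$.

At an eigenvalue $z$ of $\mathcal L$, the form defining $S^2$ has multiplier

$$e^{-2\tau z}-e^{-2tz}\gtrsim e^{-2\tau z}\min\{1,tz\}.$$

The multipliers of $R$ and $\hat R$ are $O(e^{-\tau z}\min\{1,1/(\tau z)\})$, and that of $R$ lies between $e^{-tz}$ and $e^{-\tau z}$. Comparing multipliers gives

$$[R(mg)]+[\hat R(mg)]\lesssim S/\sqrt\tau,\qquad[T_t(mg)]\lesssim S/\sqrt t,\qquad\|(R-T_t)(mg)\|\le S .$$

Also $\|\mathcal L(R-T_t)(mg)\|\lesssim\|g\|/\tau$.

The first claim now follows from Lemma 1. For the second, write

$$\chi g=\big(\chi g-R(mg)\big)+T_t(mg)+(R-T_t)(mg).$$

Apply the first inequality of (16) to the first two terms, and the second inequality to the third. ∎

***The corrector***: Write $\bar f=\Pi_0'f$, $q=1-(1-\epsilon)m\in[0,1]$ and $\alpha=1+\epsilon\chi$. Define a Markov operator $\Gamma=\Gamma_t$ by

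$$\alpha\,\Gamma f=(1-\epsilon q)f+\epsilon q\bar f+\epsilon R(m\bar f).$$

The next lemma says that $\Gamma$ is close to the identity, and that it nearly turns aggregation with $w'$ into aggregation with $w$.

**Lemma 3.** *For every $f$,*

$$\|\Gamma f-f\|\lesssim\epsilon\min\{\|f\|,\sqrt\tau[f]\},\qquad[\Gamma f-f]\lesssim\epsilon[f]. \tag{18}$$

*If $[f]\lesssim a_k$, then $\varrho=\Gamma\ell_k-(I-\Pi_{k+1})y_k-\dot\Gamma f$ satisfies, for every $\psi$,*

$$|\langle\psi,\varrho\rangle|\lesssim\epsilon\sqrt\kappa\,\big([\psi]^2+\langle\nu,|\psi|^2\rangle\big)^{1/2}(a_k+\sqrt t\,b_k)+\epsilon\|\psi\|a_k/\tau. \tag{19}$$

*Proof.* With $F$ as in Lemma 1,

$$\alpha(\Gamma f-f)=\epsilon\big(q(\bar f-f)+R(m(\bar f-f))+F\big).$$

By (13) and Lemma 1, this gives the first bound in (18), as well as $[\alpha(\Gamma f-f)]\lesssim\epsilon[f]$. The second bound follows from (15), because $\alpha\ge1$ and $\|\mathcal L\alpha\|_\infty\lesssim1/\tau$.

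For (19), put $g=\psi/\alpha$ and let $Y$ be as in Lemma 2. Then

$$[g]\le[\psi]+\epsilon[\chi g]\le[\psi]+O(\epsilon Y/\sqrt\eta).$$

Since $\epsilon/\sqrt\eta=(\log(1/\epsilon))^{-1/2}$ is small and $|g|\le|\psi|$, we get $Y^2\lesssim[\psi]^2+\kappa\langle\nu,|\psi|^2\rangle$.

The identities $1-\epsilon q=(1-\epsilon)(1+\epsilon m)$ and $q+m=1+\epsilon m$ give

$$\langle\psi,\Gamma\ell_k\rangle=\langle\psi,\ell_k\rangle'-\epsilon\langle\chi g,\ell_k\rangle'-\epsilon\langle g-\bar g,\ell_k\rangle'+\epsilon\langle m(Rg-g),\bar\ell_k\rangle .$$

By (13), the first term on the right is

$$\langle(I-\Pi_{k+1})\psi,\ell_k\rangle'=\langle\psi,(I-\Pi_{k+1})y_k\rangle+O(\epsilon[\psi]a_k).$$

Lemma 2 bounds the second term. The third is $O(\epsilon[g]a_k)$, and the fourth is $O(\epsilon\sqrt\tau[g]b_k)$.

It remains to treat $\dot\Gamma$. Put $z=\Gamma f$. Differentiating the definition of $\Gamma$ gives

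$$\langle\psi,\dot\Gamma f\rangle=-\epsilon\eta\big(\mathcal E(g,\hat R(m\bar f))-\mathcal E(g\cdot z,\hat\chi)\big).$$

By Lemma 1, (18) and the spectral bound $[\hat R\,\cdot\,]\lesssim\|\cdot\|/\sqrt\tau$,

$$[\hat R(m\bar f)-\hat\chi z]\lesssim[z]+\|\bar f-z\|/\sqrt\tau\lesssim[f].$$

Thus (14) and Lemma 2 give

$$|\langle\psi,\dot\Gamma f\rangle|\lesssim\epsilon\eta\big([g]+[\hat\chi g]\big)[f]\lesssim\epsilon Ya_k .$$

Adding these estimates proves (19). ∎

### B.4. The Proof of Theorem 3

**Proposition 2.** *For $K\ge k_0$, we have $\|x_K-y_K\|^2\lesssim\|x_{k_0}-y_{k_0}\|^2+\epsilon^2\log(1/\epsilon)$.*

*Proof.* For $t=k+\sigma$ with $0\le\sigma<1$, put

$$x(t)=(1-\sigma)x_k+\sigma\tilde x_k,\qquad y(t)=(1-\sigma)y_k+\sigma\tilde y_k .$$

Then $[y(t)]\lesssim a_k$. For an absolute constant $J$ chosen below, define

$$e(t)=x(t)-\Gamma_ty(t),\qquad Q(t)=J\|e(t)\|^2+\|h_te(t)\|^2 .$$

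By (18), $\|e(k)-(x_k-y_k)\|\lesssim\epsilon$. It therefore suffices to show that $\sup Q\le2Q(k_0)+O(\epsilon^2\kappa)$ on $[k_0,K]$.

***The aggregation steps***: On $(k,k+1)$ we have $\dot e=-z+\varrho$. Here $z=(I-\Pi_{k+1})(x_k-y_k)$, and $\varrho$ is as in Lemma 3 with $f=y(t)$. Moreover,

$$x(t)-y(t)=(x_k-y_k)-\sigma z+\sigma(\Pi_{k+1}-\Pi'_{k+1})y_k .$$

We have $[x_k-y_k]=\|z\|$, and $|\langle f,z\rangle|\le[f]\|z\|$ for all $f$. So (13) and (18) give

$$\langle e,z\rangle=(1-\sigma)\|z\|^2+O(\epsilon a_k\|z\|),\qquad[e]\lesssim\|z\|+\epsilon a_k .$$

By (15) and $\dot h=-\mathcal Lh-\nu$,

$$\langle h|e|^2,\dot h\rangle\le-[he]^2-\langle\nu,|e|^2\rangle+4[e]^2 .$$

Also $[h^2e]\le4[he]+4[e]$. This follows from the identity, for values at two points,

$$h_1^2e_1-h_2^2e_2=(h_1+h_2)(h_1e_1-h_2e_2)-h_1h_2(e_1-e_2).$$

Now

$$\tfrac12\dot Q=-J\langle e,z\rangle-\langle h^2e,z\rangle+\langle(J+h^2)e,\varrho\rangle+\langle h|e|^2,\dot h\rangle .$$

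Apply (19) with $\psi=(J+h^2)e$. By Young's inequality, every occurrence of $[he]$ and $\langle\nu,|e|^2\rangle$ is absorbed by the two negative terms above. We obtain

$$\tfrac12\dot Q\le-\big(J(1-\sigma)-C\big)\|z\|^2+C_J\,\epsilon^2\kappa\,(a_k^2+tb_k^2)+Q/\tau^2, \tag{20}$$

where $C\ge1$ does not depend on $J$.

Take $J=2C$. The first term of (20) then has nonpositive integral over every initial segment of $(k,k+1)$. By (6), the second has total integral $O(\epsilon^2\kappa)$. The third has total integral at most $\frac14\sup Q$, by the choice of $k_0$. It remains to show that the upward jumps of $Q$ sum to $O(\epsilon^2\kappa)$.

***The update steps***: Since $\Gamma$ is Markov,

$$|x(\xi)-\Gamma y(\xi)|^2=\sum_\zeta\Gamma(\xi,\zeta)|x(\xi)-y(\zeta)|^2-\frac12\sum_{\zeta,\zeta'}\Gamma(\xi,\zeta)\Gamma(\xi,\zeta')|y(\zeta)-y(\zeta')|^2. \tag{21}$$

An update increases none of the squared distances on the right.

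Fix a power of two $n\ge k_0$. For $n\le t\le2n$ we have, entrywise,

$$\Gamma_t\le U:=I+\epsilon\Big(I+\frac1{\eta n}\int_{\eta n}^{4\eta n}T_s\,ds\Big)\Pi_0' .$$

Define

$$\mathcal V(f)=\sum_{\xi,\zeta,\zeta'}w(\xi)U(\xi,\zeta)U(\xi,\zeta')|f(\zeta)-f(\zeta')|^2 .$$

The triangle inequality through $f(\xi)$, together with (13) and (17), gives

$$\mathcal V(f)\lesssim\epsilon\min\{\|f\|^2,\ \eta n[f]^2\}. \tag{22}$$

By (21), for $n\le k<2n$ the jump of $Q$ at time $k+1$ is at most a constant times $\mathcal V(\tilde y_k)-\mathcal V(y_{k+1})$, which is nonnegative. To telescope these differences, put

$$\mathcal W_k(f)=\mathcal V(f)+\mathcal V(\Pi'_{k+1}f)+C_1\epsilon\|(I-\Pi'_{k+1})f\|'^2 .$$

We claim that, for a large absolute $C_1$, the last two terms together form a nonnegative combination of the squared distances $|f(\zeta)-f(\zeta')|^2$. Let $Z,Z'$ be drawn independently from the rows $\zeta,\zeta'$ of $\Pi'_{k+1}$. Then

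$$|\Pi'_{k+1}f(\zeta)-\Pi'_{k+1}f(\zeta')|^2=\mathbb E|f(Z)-f(Z')|^2-\operatorname{Var}f(Z)-\operatorname{Var}f(Z').$$

Apply this to the pairs $\zeta\ne\zeta'$ in $\mathcal V(\Pi'_{k+1}f)$. The variance of row $\zeta$ is subtracted with total coefficient $\mathcal V(\mathbf 1_\zeta)$, which is $O(\epsilon w(\zeta))$ by (22). The last term of $\mathcal W_k$ adds it with coefficient $C_1\epsilon w'(\zeta)$. Each variance is itself a nonnegative combination of squared distances, so the claim follows. Hence

$$\mathcal V(\tilde y_k)-\mathcal V(y_{k+1})\le\mathcal W_{k+1}(\tilde y_k)-\mathcal W_{k+1}(y_{k+1}).$$

Next, $\Pi_k'\tilde y_k=y_k-\Pi_k'\ell_k$ and $[\tilde y_k]'\le[y_k]'$. By (22), Cauchy–Schwarz for $\mathcal V$, and $b_k\le a_k$,

$$\mathcal W_{k+1}(\tilde y_k)-\mathcal W_k(y_k)\le\mathcal V(y_k-\Pi'_k\ell_k)-\mathcal V(y_k)\lesssim\epsilon\sqrt{\eta n}\,a_kb_k .$$

Since $\mathcal W_n(y_n)\lesssim\epsilon\eta na_n^2$, the upward jumps with $n\le k<2n$ sum to at most a constant times

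$$\epsilon\eta\,na_n^2+\epsilon\sqrt\eta\sum_{n\le k<2n}a_k\sqrt k\,b_k .$$

By (6) and (7), the sum over $n$ is $O(\epsilon\sqrt\eta)=O(\epsilon^2\kappa)$. ∎

*Proof of Theorem 3.* For small $\epsilon$ we have $1/\epsilon\le k_0\le\epsilon^{-4}$. Apply Proposition 1 at depth $\min\{K,k_0\}$, followed by Proposition 2 if $K>k_0$. This gives

$$\|x_K-y_K\|\lesssim\epsilon H+\omega_{\log}(K,\epsilon),$$

which proves (ii) and (iii). For (i), use $\omega_{\log}(K,\epsilon)\lesssim\epsilon^{3/4}$ and the bound $\epsilon\sqrt K$ of Proposition 1. ∎

### B.5. The Upper Bounds in Theorems 1 and 2

Let $\omega_0$ be the supremum restricted to point masses. Since $\Lambda$ is convex, $\omega_0(K,\cdot)$ is subadditive, so

$$\omega_0(K,s)\le(1+s/\epsilon)\,\omega_0(K,\epsilon).$$

Integrating against an optimal coupling gives $\omega\le2\omega_0$. Subadditivity also lets us assume that $\epsilon$ is small. The same reductions apply to $\omega_\Delta$.

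Let $|\lambda-\lambda'|\le\epsilon$, and put $w=A_\lambda$ and $w'=(1+2\epsilon/\lambda_*)A_{\lambda'}$. On every edge and self-loop, $0\le w'/w-1\lesssim\epsilon$. So Theorem 3 applies with $\epsilon$ multiplied by a constant, and part (i) gives the upper bound in Theorem 1(a).

If $\iota=1$ and the degrees are at most $\Delta$, then $P(v,v)\ge1/(\Delta+1)$. Part (ii) applies with $\gamma=2/(\Delta+1)$. Together with part (i), it gives the upper bound in Theorem 2.

Finally, suppose the schema is not resonant, and let $g_i$ be the value of $w'/w-1$ on edges of type $i$. Form the bipartite double cover of the schema, with vertices $(a,+)$ and $(a,-)$ for each node type $a$. Every closed walk in the cover has even length. By Definition 1, the alternating sum of the $g_i$ along it is zero.

Hence there is a potential $\psi$ on the cover such that

$$\psi(a,+)-\psi(b,-)=g_i$$

whenever type $i$ joins $a$ and $b$, in either order. Setting $\psi=0$ at one vertex of each component gives $|\psi|\lesssim\epsilon$. The function $\phi(a)=\frac12\big(\psi(a,+)-\psi(a,-)\big)$ then satisfies $g_i=\phi(a)+\phi(b)$.

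After enlarging $\epsilon$ by a factor that depends only on the schema and $\lambda_*$, Theorem 3(iii) applies. This proves Theorem 1(b). ∎
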